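# Sharp and Broken Neural Scaling Laws of Transformer Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponent of a neural scaling law is usually attributed to the intrinsic dimension $d$ of the inputs. We determine, up to logarithmic factors, the optimal model and data scaling laws for operators of any smoothness $\gamma>1$, jointly in the intrinsic dimension, the input resolution and the output dimension. A single variational formula gives both laws. Transformers attain it, and lower bounds match it. When the inputs have $D$ resolved modes, the optimal law is a broken power law: the squared error decays in the trainable model size with successive exponents $2/d,4/d,6/d,\dots$, and each exponent after the first lasts while the model grows by a factor $D$. There is at most one additional segment before the classical exponent $2\gamma/d$ is reached. This also gives the sharp dependence of intrinsic-dimension rates on the ambient dimension. For Hölder inputs and outputs we obtain the exponent in closed form. Finally, we prove that the empirical $4/d$ law is exact for smooth functionals on every Hölder input class of dimension $d\ge2$ whose Kolmogorov widths are maximal.

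## 1 Introduction

A neural operator learns the map from the data of a differential equation to its solution. The test error of transformer operator networks decreases steadily with more data and larger models (Hao et al., 2023), and the rate of decrease determines how resources should be spent.

For inputs of intrinsic dimension $d$ and a model of size $N$, the literature offers three rates for the squared error. Lipschitz theory gives $N^{-2/d}$ (Havrilla & Liao, 2024). For $\gamma$-smooth targets on $\mathbb R^D$, Nakada & Imaizumi (2020) prove $N^{-2\gamma/d}$, with a constant containing a high power of $D$. Sharma & Kaplan (2022) observe $N^{-4/d}$ and explain it heuristically by piecewise linear approximation.

The closest work is Yan, Shi, Xi, Chen & Liao (2026). They study $\gamma$-Hölder operators, $\gamma\le1$, from a class of $C^\alpha$ functions on $[0,1]^{d_1}$ with covering dimension $d$ to $C^\beta$ functions on $[0,1]^{d_2}$. Up to logarithms, their transformer reaches error $\epsilon$ with $\epsilon^{-s}$ parameters and has risk $n^{-2/(2+s)}$ on $n$ samples, where
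$$s=\frac d\gamma+\frac{d_2}\beta+\frac{2d_1}\alpha\Big(1+\frac2\gamma\Big).$$
They leave the optimal exponents open. Solution operators are often analytic, so the range $\gamma>1$ matters most. The finite-dimensional theory does not settle it, because $D$ is now the resolution and can be arbitrarily large. We therefore ask:

> *Which scaling exponent is optimal, at which model size, and at which resolution?*

Our contributions are as follows.

- **Approximation and model scaling.** Theorem 1 gives the optimal error for every trainable model size, in terms of the covering numbers and linear approximation errors of the input class at all scales.
- **Generalization and data scaling.** Theorem 2 gives the minimax risk and shows that a transformer empirical risk minimizer attains it.
- **Explicit laws.** Corollary 1 shows that the three rates above are segments of one curve and locates its breaks. Corollary 2 treats Hölder classes. Theorem 3 proves the $4/d$ law for individual input classes.

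Broken power laws were documented empirically by Caballero et al. (2023). Thresholds at powers of $D$ occur for kernel methods on high-dimensional spheres (Ghorbani et al., 2021), whereas ours concern all estimators and low-dimensional inputs. For linear functionals, the rate $N^{-1/d-1/2}$ is classical (Carl et al., 1999), and it supplies our additional segment. Without a covering assumption, finitely smooth operators have logarithmic-type learning rates (Kovachki et al., 2024; Liu, 2026), and Hoang et al. (2026) find minimax rates for holomorphic operators on weighted cubes. These results do not give the joint dependence studied here.

**Organization.** Section 2 sets up the problem, Section 3 states the results, Section 4 outlines the proofs, and Section 5 gives an example. Complete proofs are in the appendices.

**Notation.** Unmarked norms are $L^2$ norms or operator norms, and $x_+=\max\{x,0\}$. The constants in $C,c,\lesssim,\asymp$ depend only on fixed structural quantities, such as $\gamma,\alpha,d_1,d_2,C_1,\sigma,n_y$. They do not depend on $D,Q,B,\ell,n$ or $\epsilon$.

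## 2 Operator Learning Problem and Transformer Architecture

### 2.1 Problem setup

Inputs are functions on $[0,1]^{d_1}$ and outputs are functions on $[0,1]^{d_2}$. The case $d_2=0$ means scalar outputs. We use the sampling model of Yan et al. (2026) with uniform queries.

**Setting 1 (Data generation).** Inputs $u_1,\dots,u_n$ are i.i.d. from a distribution $\rho_u$ on a class $\mathcal U$ and are observed on a common grid. Each input has a fixed number $n_y$ of independent uniform queries $y_{ij}$, with labels $G(u_i)(y_{ij})+\xi_{ij}$. The noise variables are centered, $\sigma^2$-sub-Gaussian, and independent of each other and of the inputs and queries. The risk of a predictor $T$ is
$$\mathcal L(T)=\mathbb E_{u\sim\rho_u}\|T(u)-G(u)\|^2 .$$

### 2.2 Transformer architecture

The token sequence contains one token $(z,u(z))$ per grid point, one query token $y$, and blank tokens. Each token also carries the binary digits of its position. A shared affine embedding is followed by $L$ blocks. Each block applies multi-head softmax attention and then a tokenwise ReLU network with one hidden layer, both with residual connections. The prediction is a linear function of the first token.

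**Definition 1 (Transformer class).** A transformer class fixes the grid, the number of tokens, all layer sizes, and a bound $M\ge2$ on the weights. It has $W$ weights, counting zeros. Some may be *frozen* at values that depend on $\mathcal U$ but not on $G$. The other $N$ weights are *trainable*.

This differs from Yan et al. (2026) in the residual connections, the binary positions, the one-token readout and the depth. In particular, our blank tokens carry no weights of their own.

## 3 Main Results

### 3.1 Assumptions

Write $\gamma=p+\nu$ with an integer $p\ge1$ and $\nu\in(0,1]$. Let $(e_a)_{a\ge1}$ be the trigonometric basis or a multiwavelet basis of $L^2([0,1]^{d_1})$, ordered by frequency. Let $Y_Q$ be a $Q$-dimensional spline space on $[0,1]^{d_2}$, and put $q=\log_2Q$. Appendix A lists the properties of these spaces that we use.

**Assumption 1 (Operator smoothness).** The operator $G$ maps the open ball of radius 2 in $L^2$ into $L^2$. Its Fréchet derivatives of orders $0,\dots,p$ have norm at most 1, and the $p$-th derivative is $\nu$-Hölder with constant 1.

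**Assumption 2 (Input function class).** The class $\mathcal U$ lies in the unit ball of $L^2$ and is bounded by $B\ge1$ in $C^\alpha$, for some $\alpha>0$. There are nondecreasing functions $E,K:[0,\infty)\to[0,\infty]$, with $E(m)\le C_1m$, such that for every integer $m\ge0$:

1. $\mathcal U$ has a $2^{-m}$-cover by at most $C_12^{E(m)}$ of its own points.
2. $\mathcal U$ lies within $2^{-m}$ of $V_m=\operatorname{span}\{e_a:a\le C_12^{K(m)}\}$.

**Assumption 3 (Output function class).** The operator takes values in $Y_Q$, and $|G(u)(y)|\le1$ for $u\in\mathcal U$.

We say that $\mathcal U$ has *intrinsic dimension $d$* when $E(m)=dm$ is admissible. The function $K$ records the resolution needed at each accuracy, and $K=\infty$ is allowed. The bound $B$ enters only through logarithms.

**Definition 2 (Scaling function).** A *chain of size $\ell$* consists of real numbers $0\le a_0\le\dots\le a_p$ and $0\le\ell_0\le\dots\le\ell_p=\ell$ with
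$$\ell_i\le E(a_i)\quad(0\le i\le p),\qquad \ell_i-\ell_{i-1}\le K(a_i)\quad(1\le i\le p).$$
Its *cost* is
$$\nu a_0+a_1+\dots+a_p+\tfrac12(\ell_p-\ell_{p-1}-q)_+ .\tag{1}$$
Let $\Phi(\ell)$ be the infimum of the costs of chains of size $\ell$.

A chain describes an input class with $2^{\ell_i}$ clusters at scale $2^{-a_i}$. On that class, a smooth operator can take essentially independent values of amplitude $2^{-\text{cost}}$.

### 3.2 Approximation theory and model scaling law

**Theorem 1 (Optimal model scaling).** Let $\ell\ge0$.

**(a)** Let $\epsilon\in(0,1]$ satisfy $\epsilon\ge2^{-\Phi(\ell)}$, and put $\Lambda=2+\log(BQ2^\ell/\epsilon)$. For every $\mathcal U$ satisfying Assumption 2, there is a transformer class with $N\le\Lambda^CQ2^\ell$ that contains, for every $G$ satisfying Assumptions 1 and 3, a network $T$ with
$$\sup_{u\in\mathcal U}\|T(u)-G(u)\|\le\Lambda^C\epsilon .$$
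The depth and embedding dimension are at most $\Lambda^C$. The number of tokens and $M$ are at most $e^{C\Lambda}$.

If $\gamma\le2$, no weights are frozen. Otherwise at most $\Lambda^C2^{\ell+K(J)}$ are frozen, where $J$ is the largest integer in $[0,\log_2(1/\epsilon)]$ with $E(J)\le\ell$.

**(b)** Take the trigonometric basis. Suppose that $\Phi(\ell)<\infty$, that $\min\{E(m),\ell\}\le C_02^{K(m)}$ for all $m\ge0$, and that $C_1$ and $Q2^\ell$ exceed a suitable constant. Put $\epsilon_0=2^{-\Phi(\ell)}(2+\ell+q)^{-C}$. There is a class $\mathcal U$ satisfying Assumption 2, with $\log B\lesssim1+\ell$, such that every transformer class approximating all admissible $G$ within $\epsilon_0$ on $\mathcal U$ satisfies
$$NL^2\log(BWM/\epsilon_0)\gtrsim Q2^\ell .$$
If an optimal chain has $a_0=0$, this holds already for polynomial operators.

Thus **$Q2^\ell$ trainable weights give error $2^{-\Phi(\ell)}$, and this is optimal** up to logarithms, among networks of polylogarithmic depth with polynomially bounded size and weights. The word "optimal" below has this meaning. The proof is in Appendix B.

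### 3.3 Generalization theory and data scaling law

**Theorem 2 (Optimal data scaling).** For $n\ge\max\{Q,2\}$, let $\ell_n$ be the largest integer $\ell\ge0$ with $Q2^\ell/n\le4^{-\Phi(\ell)}$.

**(a)** Under Assumptions 1–3, there is a class as in Theorem 1(a) such that least squares over its networks, clipped to $[-1,1]$, satisfies for every $\rho_u$
$$\mathbb E\,\mathcal L(\widehat T)\lesssim\log^C(Bn)\,\frac{Q2^{\ell_n}}n .$$

**(b)** Suppose the hypotheses of Theorem 1(b) hold at $\ell_n$, and the noise is Gaussian with $\sigma>0$. For some admissible $\mathcal U$ and $\rho_u$, every estimator satisfies
$$\sup_G\mathbb E\,\mathcal L(\widehat T)\gtrsim\log^{-C}(n)\,\frac{Q2^{\ell_n}}n .$$
This holds even if the estimator knows $\mathcal U$ and $\rho_u$ and sees the inputs exactly.

The proof is in Appendix C.

### 3.4 Explicit scaling laws

The following results are proved in Appendix D.

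**Corollary 1 (Broken law at finite resolution).** Consider classes of intrinsic dimension $d$ in the unit ball of the span of the first $D$ trigonometric functions. Put $Q_0=\min\{Q,D\}$. Then $\Phi(0)=0$, and $d\,\Phi$ is convex and piecewise linear. Its slopes $g$ are listed below. They occur in increasing order, stopping at $\gamma$.

| Slope $g$ | Factor by which $N=Q2^\ell$ grows on the segment |
|---|---|
| $1$ | $Q_0$ |
| $2,3,\dots,p$ | $D$ for each |
| $1+d/2$ | $D/Q_0$ |
| $\gamma$ | unbounded |

Suppose $D$ exceeds a constant and $\ell\le cD$. Along the segment of slope $g$, the optimal squared error varies as $N^{-2g/d}$ and the minimax risk as $n^{-2g/(2g+d)}$, up to logarithms.

This has three consequences.

- **Smoothness becomes useful one derivative at a time.** For $Q=D$ and $\gamma\ge3$, the exponent is $2/d$ until $N=D^2$, then $4/d$ until $N=D^3$, then $6/d$. Before the last segment the lower bound uses only polynomials, so analyticity does not move the breaks.
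- **Sharp dependence on the ambient dimension.** For scalar targets and integer $\gamma$, the last segment is, up to powers of $\log(D/\epsilon)$,
$$N\approx D^{\frac{(\gamma-1)(\gamma-2)}{2\gamma}+\frac{(\gamma-1-d/2)_+}{\gamma}}\;\epsilon^{-d/\gamma}.$$
- **A threshold for dimension-free rates.** For scalar targets, the size $\epsilon^{-d/\gamma}$ suffices without a power of $D$ exactly when $\gamma\le\min\{2,1+d/2\}$.

For Hölder classes, define (with $0^0=1$)
$$\kappa=\min\Big\{d,\frac{d_1}\alpha\Big\},\quad b=\frac{d_2}\beta,\quad h(x)=\int_0^x\Big(1-\frac\kappa d\Big)^{\lfloor r\rfloor}dr,\quad \vartheta=\min\Big\{\frac12,\frac{h(\gamma-1)}d\Big\}.$$

**Corollary 2 (Hölder inputs and outputs).** Consider classes of intrinsic dimension $d$, with $B$ and $C_1$ fixed and sufficiently large. Replace Assumption 3 by $\|G(u)\|_{C^\beta}\le1$ on $\mathcal U$. Up to logarithms, the optimal trainable size is $\epsilon^{-s}$ and the minimax risk is $n^{-2/(2+s)}$, where
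$$s=\frac d{\gamma_*}+\frac{d_2}\beta,\qquad\gamma_*=\max\Big\{h(\gamma),\ \frac{h(\gamma)+\vartheta\kappa}{1+\vartheta b}\Big\}.$$
No frozen weights are needed if $\gamma\le2$, or $\kappa=d$, or $\kappa\le b\,h(\gamma)$.

The last condition holds whenever $d_2/\beta\ge d_1/\alpha$. In that case $s$ tends to $\min\{d,d_1/\alpha\}+d_2/\beta$ as $\gamma\to\infty$.

The lower bounds so far use a worst-case input class. The next result concerns a given one. Let $\operatorname{width}_k(\mathcal U)$ be the infimum of $\sup_{u\in\mathcal U}\operatorname{dist}(u,V)$ over $k$-dimensional subspaces $V$. Intrinsic dimension $d$ always gives $\operatorname{width}_k(\mathcal U)\lesssim k^{-1/d}$.

**Theorem 3 (The $4/d$ law for a given input class).** Let $\mathcal U$ satisfy Assumption 2 with intrinsic dimension $d\ge2$, and suppose $\operatorname{width}_k(\mathcal U)\gtrsim k^{-1/d}$. Consider scalar targets on this $\mathcal U$ of any smoothness $\gamma\ge2$. Up to logarithms, the optimal squared error is $N^{-4/d}$, and the minimax risk over $G$ and $\rho_u$ is $n^{-4/(4+d)}$. The upper bounds use no frozen weights. The lower bounds hold already for quadratic functionals.

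## 4 Proof Sketch

### 4.1 Proof sketch of Theorem 1

**Step 1: Oracle approximation.** We expand $G$ in Taylor differences along a tree of anchors, as in Kolmogorov & Tikhomirov (1959), and split the input into one increment per scale. Each resulting term determines a chain. If the term needs at most about $2^\ell$ coefficients, we keep it. Otherwise we drop it, or compress its finest increment with the random sign sketch of Alon et al. (1999). The error is then bounded by the cost (1). A softmax partition of unity selects the anchor, following Shi & Liao (2026) and Yan et al. (2026).

**Step 2: Transformer realization.** Feedforward layers store the coefficients, and attention performs the sums. The sign vectors have short seeds, so they are cheap to store at any resolution. Blank tokens serve as workspace, as in Merrill & Sabharwal (2025).

**Step 3: Lower bound.** Every chain gives a tree-shaped input class. A congruence condition on the finest increment makes the associated random tensor sparse, which keeps its operator norm small.

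### 4.2 Proof sketch of Theorem 2

A covering bound controls the variance of least squares by $N/n$, up to logarithms. Fano's inequality, applied to the operators of Step 3, gives the converse.

## 5 Example

Let $d_1\ge2$ and $0<\alpha<1/2$. Consider a source with unknown location $z$ on the torus,
$$u_z(x)=\big(\tfrac1{16}-|x-z|^2\big)_+^\alpha .$$
Put $\varrho=\alpha+1/2$. At frequency $k\neq0$, the Fourier coefficient of $u_0$ is a constant multiple of $|k|^{-d_1/2-\alpha}J_{d_1/2+\alpha}(\pi|k|/2)$, where $J$ is a Bessel function. By the Bessel asymptotics, it equals
$$c\,|k|^{-d_1/2-\varrho}\big(\cos(\pi|k|/2-\varphi)+O(1/|k|)\big)$$
for a fixed phase $\varphi$. Parseval's identity gives $\|u_z-u_{z'}\|\lesssim|z-z'|^\varrho$, so the intrinsic dimension is $d=d_1/\varrho>2$.

In the cone $k_1\ge|k|/2$, increasing $k_1$ by one shifts the phase by between $\pi/4$ and $\pi/2$. The cosine is therefore bounded away from zero on a fixed fraction of each large dyadic shell. For uniform $z$, the squared Fourier coefficients are the eigenvalues of $\mathbb E[u_z\otimes u_z]$. The sum of all but the $j$ largest is a lower bound for $\operatorname{width}_j^2$, so $\operatorname{width}_j\gtrsim j^{-1/d}$.

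Theorem 3 applies. On this family, the optimal model size is $\epsilon^{-d_1/(2\alpha+1)}$ up to logarithms, for twice differentiable and for analytic functionals alike.

## 6 Conclusion

One function $\Phi$ determines both the model and the data scaling law for smooth operators. The exponents $2/d$, $4/d$ and $2\gamma/d$ are all optimal, in ranges of model size fixed by the input and output resolutions.

**Limitation.** For $\gamma>2$, the frozen anchor table can be larger than the trainable part, and we do not determine the optimal total size in that case. Apart from Theorem 3, the laws are worst-case over input classes. Smoothly parametrized families, such as those in the experiments of Yan et al. (2026), can be learned faster. We keep $n_y$ fixed and do not analyze gradient descent.

## Appendix A. Additional Definitions and a Covering Bound

**Input basis.** The trigonometric system and the piecewise polynomial multiwavelets of Alpert (1993) have two standard properties.

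1. Suppose $\|u\|_{C^\alpha}\le B$. The first $\operatorname{poly}(B/\eta)$ basis functions approximate $u$ within $\eta$. A midpoint sum on a dyadic grid of $\operatorname{poly}(aB/\eta)$ points computes $\langle u,e_a\rangle$ within $\eta$.
2. A Boolean circuit computes $e_a(z)$ to any precision, with size polynomial in the precision and in the bit lengths of $a$ and $z$.

With multiwavelets of order at least $\alpha$, a fixed $C^\alpha$ ball admits $K(m)=d_1m/\alpha$.

**Output basis.** The space $Y_Q$ consists of tensor-product splines of fixed degree, at least $\max\{1,\beta\}$, on a uniform grid. Its B-spline basis $\eta_1,\dots,\eta_Q$ satisfies $0\le\eta_r\le1$ and
$$\Big\|\sum_rc_r\eta_r\Big\|^2\asymp Q^{-1}\sum_rc_r^2 .$$
A fixed fraction of the $\eta_r$ have disjoint supports. Any signed sum of these has $C^\beta$ norm $O(Q^{\beta/d_2})$, and $Y_Q$ approximates the $C^\beta$ unit ball within $O(Q^{-\beta/d_2})$. For scalar outputs, $Q=1$ and $\eta_1=1$.

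**Lemma 1 (Covering number).** On inputs bounded by $B$, a transformer class has a uniform $\eta$-cover of log-cardinality $O(NL^2\log(BWM/\eta))$, for $\eta\in(0,1]$.

*Proof.* Attention weights are probability vectors. Each block therefore enlarges a bound on the hidden entries by at most a factor $(WM)^C$, so all entries are at most $(BWM)^{CL}$. We also have $\|\operatorname{softmax}(x)-\operatorname{softmax}(x')\|_1\le2\|x-x'\|_\infty$ (Edelman et al., 2022). Hence each block is $(BWM)^{CL}$-Lipschitz in its input and weights, in the maximum norm. The prediction is then $(BWM)^{CL^2}$-Lipschitz in the trainable weights. Cover $[-M,M]^N$ by a grid. ∎

## Appendix B. Proof of Theorem 1: Approximation and Model Scaling

### B.1 Oracle approximation

Put $t=\lfloor\log_2(1/\epsilon)\rfloor$, so $t\le\Phi(\ell)$. Call a quantity *polynomial* if it is at most $e^{C\Lambda}$. Polynomially many basis functions approximate $\mathcal U$ within $2^{-t}$. We may therefore truncate the nested spaces $V_m$, $m\le t$, to polynomial dimension. Let $P_m$ be the orthogonal projection onto $V_m$.

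**Anchors.** For $j\le J$, choose a $2^{-j}$-cover $X_j\subset\mathcal U$ with $|X_j|\lesssim2^{E(j)}$. Give each node of $X_j$, $j\geq1$, a nearest parent in $X_{j-1}$. A leaf $x\in X_J$ has ancestors $x_0,\dots,x_J=x$. For $u\in\mathcal U$, define
$$v_m=\begin{cases}P_mx_m,&m\le J,\\P_mu,&J<m\le t,\end{cases}\qquad\delta_m=v_m-v_{m-1}\in V_m .$$
Call $x$ *near* $u$ if $\|u-x\|\le9\cdot2^{-J}$. For a near leaf,
$$\|\delta_m\|\lesssim2^{-m},\qquad\|u-v_t\|\lesssim2^{-t},\qquad\|v_t-v_J\|\lesssim2^{-J}.$$

**Sign vectors.** A *sign vector* is $g=\sum_{a\le\dim V_t}(-1)^{f(a)}e_a$, where $f$ is a uniformly random polynomial of degree at most 3 over $\mathbb F_2$ in the digits of $a$. It is specified by $O(\Lambda^3)$ bits. Given four distinct indices, some product of three affine functions equals one at the first index and zero at the other three. The signs are therefore 4-wise independent. Expanding fourth moments gives, for $v,v'\in V_t$,
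$$\mathbb E\langle g,v\rangle\langle g,v'\rangle=\langle v,v'\rangle,\qquad\operatorname{Var}\big(\langle g,v\rangle\langle g,v'\rangle\big)\le2\|v\|^2\|v'\|^2.\tag{2}$$

**Features.** A *feature* $\phi(u,x)$ is the indicator that a specified node is an ancestor of $x$, multiplied by at most $p$ factors $\langle g,\delta_m\rangle$. In each factor, $g$ is a basis function or a sign vector.

**Lemma 2 (Local approximation).** There are at most $\Lambda^C2^\ell$ random features $\phi_i$, with random coefficients $w_i\in Y_Q$ of polynomial norm, such that for every $u\in\mathcal U$ and every near leaf $x$,
$$\mathbb E\Big\|\sum_iw_i\phi_i(u,x)-G(u)\Big\|\le\Lambda^C\epsilon .$$
If $p=1$, the features may use $(P_m-P_{m-1})u$ in place of $\delta_m$.

*Proof.* **Step 1: Expansion.** Let $T_j$ be the degree-$p$ Taylor polynomial of $G$ at $v_j$, and let $T_{-1}=0$. If $J<t$, then $E(J+1)>\ell$. The constant chain $a_i=J+1$, $\ell_i=\ell$ is then admissible, so $\gamma(J+1)\ge t$. Thus, whether or not $J=t$,
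$$\|G(u)-T_J(v_t)\|\lesssim2^{-t}+2^{-\gamma J}\lesssim\epsilon .$$
Write
$$(T_j-T_{j-1})(v)=\sum_{k=0}^pA_{j,k}[v-v_j,\dots,v-v_j].$$
The symmetric $k$-linear map $A_{j,k}$ depends only on the node $x_j$. Taylor's theorem, applied to the $k$-th derivative of $G$, gives $\|A_{j,k}\|\lesssim2^{-(\gamma-k)j}$.

Since $v_t-v_j=\sum_{m>j}\delta_m$, the value $T_J(v_t)$ is a sum of $O(\Lambda^{p+1})$ terms
$$A_{j,k}[\delta_{m_1},\dots,\delta_{m_k}],\qquad j<m_1\le\dots\le m_k\le t.\tag{3}$$
Each has norm $O(2^{-\chi})$, where $\chi=(\gamma-k)j+\sum_im_i$. Terms with $k=0$ or $m_k\le J$ depend only on the leaf, so the $O(2^\ell)$ leaf indicators represent them exactly. Fix any other term.

**Step 2: Counting features.** Define the nondecreasing sequence
$$\bar\ell_0=E(j),\qquad\bar\ell_i=\min\{E(m_i),\ \bar\ell_{i-1}+K(m_i)\}.$$
We claim that if $\bar\ell_i\le\ell$, then $A_{j,k}[\delta_{m_1},\dots,\delta_{m_i},\cdot,\dots,\cdot]$ is a sum of $O(2^{\bar\ell_i})$ features times fixed multilinear maps of norm $O(1)$. These features have at most $i$ factors.

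For $i=0$, use the indicators of the nodes of $X_j$. For $i\ge1$, there are two cases. If $\bar\ell_i=E(m_i)$, then $m_i\le J$. The expression depends only on $x_{m_i}$, and the indicators of that level suffice. Otherwise, use the representation for $i-1$ and expand $\delta_{m_i}$ in the $O(2^{K(m_i)})$ basis functions of $V_{m_i}$. This proves the claim.

**Step 3: Keep, drop or sketch.** If $\bar\ell_k\le\ell$, keep the term exactly. Otherwise consider the pairs $(m_i,\min\{\bar\ell_i,\ell\})$, $1\le i\le k$, preceded by $p-k+1$ copies of $(j,E(j))$. They form a chain of size $\ell$. With $\omega=(\ell-\bar\ell_{k-1})_+$, its cost satisfies
$$\chi+\tfrac12(\omega-q)_+\ge\Phi(\ell)\ge t.\tag{4}$$
If $\omega\le q$, drop the term. By (4), the error is $O(\epsilon)$.

If $\omega>q$, then $\bar\ell_{k-1}<\ell$. Let $H=A_{j,k}[\delta_{m_1},\dots,\delta_{m_{k-1}},\cdot]$, viewed as a map $V_t\to Y_Q$. Take $n'=\lceil2^\omega\rceil$ independent sign vectors and replace $H\delta_{m_k}$ by
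$$\frac1{n'}\sum_{r=1}^{n'}\langle g_r,\delta_{m_k}\rangle\,Hg_r .$$
By Step 2, this uses $O(2^{\bar\ell_{k-1}}n')=O(2^\ell)$ features, with coefficients of polynomial norm. Since $H$ has rank at most $Q$, equation (2) bounds the mean squared error by
$$\frac2{n'}\|H\|_{\rm HS}^2\|\delta_{m_k}\|^2\lesssim2^{q-\omega}4^{-\chi}\lesssim\epsilon^2,$$
where the last step is (4). Summing over the terms (3) proves the estimate.

If $p=1$, only factors with $m>J$ occur. For $m>J+1$, we have $\delta_m=(P_m-P_{m-1})u$. For $m=J+1$, we have $\delta_{J+1}=\sum_{m'\le J+1}(P_{m'}-P_{m'-1})u-P_Jx$, with $P_{-1}=0$. Split the feature accordingly, and absorb the part containing $P_Jx$ into the coefficient of the leaf indicator. ∎

Let $S$ be the linear map with rows $R_0^{-1/2}\langle g_r,P_t\,\cdot\rangle$, for $R_0=\lceil C\Lambda\rceil$ fresh sign vectors. Define the oracle
$$\widetilde G(u)=\sum_{x\in X_J}\pi_x(u)\sum_iw_i\phi_i(u,x),\qquad\pi(u)=\operatorname{softmax}_x\big(-C'\Lambda4^J\|Su-Sx\|^2\big).\tag{5}$$

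**Lemma 3 (Uniform approximation).** There are $R=O(\Lambda)$ realizations of (5) whose pointwise median is within $\Lambda^C\epsilon$ of $G(u)$ for all $u\in\mathcal U$.

*Proof.* Fix $u$. The mean of $R_0$ independent copies of a variable $Y\ge0$ falls below $\mathbb EY/2$ with probability at most $\exp(-R_0(\mathbb EY)^2/(8\mathbb EY^2))$ (Maurer, 2003). For $Y=\langle g,v\rangle^2$, this is at most $e^{-R_0/24}$ by (2).

A leaf that is not near has $\|P_t(u-x)\|>7\cdot2^{-J}$. By a union bound, all such leaves satisfy $\|Su-Sx\|^2\ge24\cdot4^{-J}$ with probability at least $0.95$. By Markov's inequality, the nearest leaf satisfies $\|Su-Sx\|^2\le20\cdot4^{-J}$ with probability at least $0.95$. On both events, the leaves that are not near have total weight $O(2^\ell e^{-4C'\Lambda})$. The inner sums in (5) are polynomially bounded, so these leaves contribute error at most $\epsilon$ when $C'$ is large.

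The weights $\pi_x$ are independent of the features and coefficients. Lemma 2 and Markov's inequality therefore bound the error from near leaves by $\Lambda^C\epsilon$ with probability at least $0.9$. Hence (5) is accurate at $u$ with probability at least $0.8$.

Every realization of (5) has a polynomial Lipschitz constant in $u$. A cover of $\mathcal U$ of radius $e^{-C\Lambda}$ has polynomial size, because $E(m)\le C_1m$. Hoeffding's inequality and a union bound over this cover give an odd number $R=O(\Lambda)$ of realizations such that, at every $u\in\mathcal U$, at least $2R/3$ are accurate.

At each $y$, at least $R/2$ realizations have absolute error no smaller than that of the median. At least $R/6$ of these are accurate. The squared error of the median at $y$ is thus at most $6/R$ times the sum of the squared errors of the accurate realizations. Integrate over $y$. ∎

### B.2 Transformer realization of the oracle

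We use four operations, each writing to fresh hidden coordinates. Unused sublayers are set to zero.

1. **Logic.** On bits, $1-\operatorname{ReLU}(a+b-1)$ is NAND. A Boolean circuit of size $\Lambda^C$ is thus computed exactly by $\Lambda^C$ blocks.
2. **Tables.** The Hamming distance from a bit label to a fixed label is affine in the bits, and $\operatorname{ReLU}(1-\text{distance})$ tests equality. One hidden neuron therefore stores one table row, at a cost of $\Lambda^C$ weights.
3. **Products.** Polynomially bounded numbers are multiplied to accuracy $e^{-C\Lambda}$ by a ReLU network of size $O(\Lambda)$ (Yarotsky, 2017).
4. **Averages.** The Hamming distance between a query label and a key label is bilinear, given a constant coordinate. The score $-C\Lambda\cdot\text{distance}$ averages over the tokens with matching label, up to $e^{-C\Lambda}$. This implements copying and summation. Adding a polynomially bounded key coordinate to the score, with a polynomially larger penalty, gives a softmax average over the matching tokens.

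Write $w_i=\sum_rw_{ir}\eta_r$. Index the tokens by tuples $(\iota,x,i,r,a,z)$, which list a realization, a leaf, a feature, an output basis function, an input basis function and a grid point. There are polynomially many tuples, and each token decodes its own from its position.

Tables store the coefficients $w_{ir}$, the descriptions of the features, the seeds of $S$, the vectors $Sx$, and the ancestor labels of each leaf. They have at most $\Lambda^CQ2^\ell$ rows. If $p\ge2$, one more table stores the coordinates $\langle P_jx_j,e_a\rangle$, $j\le J$, in $O(2^{\ell+K(J)})$ rows indexed by $(x,a)$. This table does not depend on $G$, and we freeze it.

The network then performs the following steps.

1. Copy $u(z)$ and $y$ to each token.
2. Multiply $u(z)$ by $e_a(z)$ and average over $z$, obtaining $\langle u,e_a\rangle$.
3. Form the $a$-th coordinates of the increments and test vectors. Multiply and sum over $a$, obtaining $Su$ and the factors of $\phi_i$.
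4. Compute $\eta_r(y)$, which is a fixed polynomial in ReLUs of affine functions. Form $w_{ir}\phi_i\eta_r(y)$ and sum over $(i,r)$.
5. Compute the logits in (5) and take the softmax average over $x$.
6. Copy the $R$ results to the first token with $R$ heads. Sort them using ReLU maxima and minima, and read out the median.

Labels come from position bits and tables, so they are exact. The ideal computation consists of boundedly many stages, each with a polynomial Lipschitz constant. Performing every operation and the quadrature to accuracy $e^{-C\Lambda}$, with $C$ large, therefore changes the result by at most $\epsilon$. Outside the tables, the network has at most $\Lambda^C$ weights. With Lemma 3, this proves Theorem 1(a). The bound $|G(u)(y)|\le1$ was not used. ∎

### B.3 Lower bound

Sparse sign polynomials of small norm go back to Dixon (1976). Boedihardjo (2024) proves a sharper form of the next lemma. We include an elementary proof.

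**Lemma 4 (Sparse random tensors).** Let $m\ge2$, and let $\mathcal P\subset\{1,\dots,m\}^k$ meet every axis-parallel line in at most $F$ points. Put independent uniform signs on $\mathcal P$ and zeros elsewhere. With probability at least $1-m^{-2}$, the resulting $k$-linear form has norm at most $C_k\sqrt F(\log m)^{(k+1)/2}$.

*Proof.* Call a vector *flat* if, for some $s$, it has $s$ entries $\pm s^{-1/2}$ and all others zero. Let $x^*$ be the decreasing rearrangement of the absolute entries of a unit vector $x$. Then $x$ is a nonnegative combination of flat vectors, with total weight
$$\sum_s(x_s^*-x_{s+1}^*)\sqrt s=\sum_sx_s^*(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log m}.$$
On $k$ flat vectors whose largest support has size $s$, the form is a Rademacher sum of variance at most $F/s$. There are at most $(2m+1)^{ks}$ such tuples. Hoeffding's inequality and a union bound make all these values at most $C_k\sqrt{F\log m}$. Multilinearity finishes the proof. ∎

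**Lemma 5 (Hard family).** Under the hypotheses of Theorem 1(b), there are a finite admissible class $\mathcal U$ and $e^{cQ2^\ell}$ admissible operators with the following property. For uniform $u\in\mathcal U$, their pairwise root mean square distances are all $\asymp2^{-\Phi(\ell)}(2+\ell+q)^{-C}$.

*Proof.* **Step 1: Inputs.** Take a chain of cost at most $\Phi(\ell)+1$. Put $D_i=2^{\lfloor\ell_i-\ell_{i-1}\rfloor}$ and $D'=\max_iD_i$. Divide the first basis functions into consecutive blocks $0,\dots,p$, of sizes $O(1+\ell_0),D_1,\dots,D_{p-1},D'$. Let $f^i_j$ be the $j$-th function of block $i$.

By a volume bound, the span of block 0 contains a set $Z$ of $\lfloor2^{\ell_0}\rfloor$ unit vectors at mutual distance at least $1/2$. Let $\mathcal P$ be the set of index tuples $\mathbf j=(j_1,\dots,j_p)$ with
$$j_1+\dots+j_p\equiv0\pmod{D'/D_p}.$$
Every axis-parallel line meets $\mathcal P$ in at most $D_p$ points, with equality in the last direction. With $c_0=1/(2p+2)$, let $\mathcal U$ consist of the $\asymp2^\ell$ functions
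$$u_{z,\mathbf j}=c_0\Big(2^{-a_0}z+\sum_{i=1}^p2^{-a_i}f^i_{j_i}\Big),\qquad z\in Z,\ \mathbf j\in\mathcal P.\tag{6}$$

Given $m$, delete the summands with $a_i>m$. This moves each point by at most $2^{-m-1}$. If $i$ is the last remaining index, there are at most $2^{\ell_i}\le2^{E(m)}$ distinct results. If no summand remains, there is one. The results lie in the span of the first $O(2^{K(m)})$ basis functions, by the chain constraints and $\ell_0\le C_02^{K(a_0)}$. Choosing one input for each result gives the required cover. Thus Assumption 2 holds. All indices are $O(2^\ell)$, so $\log B\lesssim1+\ell$.

**Step 2: Operators.** Let $r$ range over $\asymp Q$ B-splines with disjoint supports. For signs $\zeta=(\zeta_{z,\mathbf j,r})$, put
$$T_z(v)=\sum_{\mathbf j\in\mathcal P}\sum_r\zeta_{z,\mathbf j,r}\prod_{i=1}^p\langle v,f^i_{j_i}\rangle\;\eta_r .$$
Apply Lemma 4 with $k=p+1$, $m\asymp2+Q2^\ell$ and $F=\max\{D_p,Q\}$, and take a union bound over $z$. Since $\|\eta_r\|\asymp Q^{-1/2}$, for at least half of all $\zeta$ every underlying $p$-linear map has norm at most
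$$A=(2+\ell+q)^C\,2^{(\ell_p-\ell_{p-1}-q)_+/2}.$$
Call these sign patterns *good*.

Fix smooth cutoffs with $\psi_0=1$ on $[0,p+1]$, $\psi_0=0$ beyond $p+2$, $\psi_1(0)=1$, and $\psi_1=0$ beyond $1/25$. Let $P^0$ project onto block 0. Define
$$\Psi(v)=\psi_0(\|v\|^2)\sum_{z\in Z}\psi_1(\|P^0v-z\|^2)\,T_z(v),\qquad G_\zeta(u)=\frac cA\,2^{-\gamma a_0}\,\Psi(2^{a_0}u/c_0).$$
The summands of $\Psi$ have separated, bounded supports. For good $\zeta$, its derivatives up to order $p+1$ are therefore $O(A)$. By scaling, $G_\zeta$ satisfies Assumption 1 when $c$ is small. If $a_0=0$, then $|Z|=1$ and the cutoffs can be omitted, so $G_\zeta$ is a polynomial.

On the inputs (6),
$$G_\zeta(u_{z,\mathbf j})=\frac cA\,2^{-\nu a_0-a_1-\dots-a_p}\sum_r\zeta_{z,\mathbf j,r}\eta_r.\tag{7}$$
By (1), the prefactor is $\asymp2^{-\Phi(\ell)}(2+\ell+q)^{-C}$. In particular, Assumption 3 holds.

**Step 3: Packing.** There are $N_0\asymp Q2^\ell$ signs. A Hamming ball of radius $N_0/4$ contains at most a fraction $e^{-N_0/8}$ of all patterns. Greedy selection gives at least $e^{N_0/8}/2$ good patterns at mutual distance at least $N_0/4$. Equation (7) gives the claimed distances. ∎

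Suppose a transformer class approximates each of these operators within a quarter of their separation. It then contains $e^{cQ2^\ell}$ networks separated by half that amount. Lemma 1 proves Theorem 1(b). ∎

## Appendix C. Proof of Theorem 2: Generalization and Data Scaling

**Upper bound.** For a clipped predictor $T$, write $\Delta_{ij}=T(u_i)(y_{ij})-G(u_i)(y_{ij})$ and
$$Z_i=\frac1{n_y}\sum_j\Delta_{ij}^2\in[0,4],\qquad Y_i(T)=Z_i-\frac2{n_y}\sum_j\xi_{ij}\Delta_{ij}.$$
The variables $Y_i(T)$ are independent with mean $\mathcal L(T)$, and $\widehat T$ minimizes their sum.

Let $\tau=\min\{1/6,1/(8\sigma^2)\}$. Integrate over the noise and then use $e^{-x}\le1-2x/3$ on $[0,1/2]$. This gives
$$\mathbb Ee^{-\tau Y_i(T)}\le\mathbb Ee^{-3\tau Z_i/4}\le e^{-\tau\mathcal L(T)/2}.$$
For a uniform $1/n$-cover $\mathcal N$ of the clipped class, Jensen's inequality now yields
$$\mathbb E\max_{T\in\mathcal N}\Big[\tfrac12\mathcal L(T)-\frac1n\sum_iY_i(T)\Big]\le\frac{\log|\mathcal N|}{\tau n}.$$
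Passing from the cover to the whole class costs $O((1+\sigma)/n)$ in expectation. Hence
$$\mathbb E\,\mathcal L(\widehat T)\le2\inf_T\mathcal L(T)+C\,\frac{1+\log|\mathcal N|}n.\tag{8}$$
Apply Theorem 1(a) with $\ell=\ell_n+1$ and $\epsilon^2=\min\{1,Q2^\ell/n\}$. By the definition of $\ell_n$, we have $\epsilon\ge2^{-\Phi(\ell)}$. Lemma 1 and (8) prove part (a).

**Lower bound.** Take the family of Lemma 5 at $\ell_n$. Since $Q2^{\ell_n}/n\le4^{-\Phi(\ell_n)}$, we may scale it down so that all squared distances are
$$\asymp\Delta^2:=c'(\log n)^{-C}\,Q2^{\ell_n}/n .$$
The Kullback–Leibler divergences between the sample distributions are $O(nn_y\Delta^2/\sigma^2)$. For small $c'$, they are less than $1/16$ of the logarithm of the number of operators. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives risk $\gtrsim\Delta^2$. ∎

## Appendix D. Proofs of the Explicit Scaling Laws

### D.1 Proof of Corollary 1

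Here $E(m)=dm$ and $K\equiv\delta:=\log_2D$, and $B$ is polynomial in $D$. Fix $\omega=\ell_p-\ell_{p-1}$. The cost is minimized by $a_i=\ell_i/d$ and $\ell_{p-1-i}=(\ell-\omega-i\delta)_+$. Therefore
$$d\,\Phi(\ell)=\ell+\min_{0\le\omega\le\min\{\delta,\ell\}}\Big[\frac d2(\omega-q)_++F(\ell-\omega)\Big],$$
where
$$F(x)=\sum_{i=0}^{p-2}(x-i\delta)_++\nu\,(x-(p-1)\delta)_+ .$$

The first function in the bracket has slope 0 over length $\log_2Q_0$, and then slope $d/2$ over length $\delta-\log_2Q_0$. The function $F$ has slopes $1,\dots,p-1$, each over length $\delta$, and then slope $\gamma-1$. The minimum uses these segments in increasing order of slope. Adding the term $\ell$ gives the table. Before the segment of slope $\gamma$, an optimal chain has $\ell_0=a_0=0$.

For the lower bounds, use $K\equiv\log_2(D/C_1)$. This keeps the hard class within $D$ modes and changes $\Phi$ by $O(1)$. The condition in Theorem 1(b) holds for $\ell\le cD$.

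For $Q=1$, the last segment is
$$d\,\Phi(\ell)=\gamma\ell-\delta\Big[\sum_{g=2}^p(\gamma-g)+(\gamma-1-d/2)_+\Big].$$
This gives the stated power of $D$. The bracket vanishes exactly when $\gamma\le\min\{2,1+d/2\}$. ∎

### D.2 Proof of Corollary 2

Take $E(m)=dm$. The choices $K(m)=d_1m/\alpha$ and $K(m)=\kappa m$ admit the same chains, because $\ell_i-\ell_{i-1}\le da_i$ always holds. Put $\mu=\kappa/d$. Then
$$h(\nu)=\nu,\qquad h(x+1)=1+(1-\mu)h(x),\qquad\mu h\le1 .$$

We claim that every chain satisfies
$$d(\nu a_0+a_1+\dots+a_i)\ge\ell_i\,h(\nu+i).$$
This is clear for $i=0$. For $i\ge1$, put $h'=h(\nu+i-1)$. By induction, the left side is at least
$$(\ell_i-\kappa a_i)h'+da_i=\ell_ih'+da_i(1-\mu h')\ge\ell_i\,h(\nu+i).$$
Equality holds when $\ell_j=da_j$ and $a_{j-1}=(1-\mu)a_j$ at every step up to $i$.

Let $\theta=h(\gamma-1)/d$ and $\omega=\ell_p-\ell_{p-1}$. By the claim for $i=p-1$, the cost is at least
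$$(\ell-\omega)\theta+a_p+\vartheta(\omega-q)_+ .$$
Since $\vartheta\le\theta$, this is nonincreasing in $\omega$, so we may replace $\omega$ by its upper bound $\kappa a_p$. Since $\kappa\theta\le1$, the result is nondecreasing in $a_p$, so we may replace $a_p$ by its lower bound $\ell/d$. This proves the inequality "$\ge$" in
$$\Phi(\ell)=\frac\ell d\,h(\gamma)+\vartheta\Big(\frac{\kappa\ell}d-q\Big)_+ .$$
For equality, take $a_p=\ell/d$ and the optimal initial part above. Choose $\omega=\kappa a_p$ if $\vartheta=1/2$, and $\omega=\min\{\kappa a_p,q\}$ otherwise.

Now choose $Q\asymp\epsilon^{-b}$ and $2^\ell=\epsilon^{-d/\gamma_*}$. The number $\gamma_*$ solves $\gamma_*=h(\gamma)+\vartheta(\kappa-b\gamma_*)_+$. Hence $2^{-\Phi(\ell)}\asymp\epsilon$ and $Q2^\ell\asymp\epsilon^{-s}$.

For the upper bounds, project $G$ orthogonally onto $Y_Q$. This preserves Assumption 1 and changes $G$ by $O(\epsilon)$ on $\mathcal U$. Apply Theorem 1(a) with multiwavelets, and then (8) with $\epsilon=n^{-1/(2+s)}$.

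If $\kappa=d$, then $\Phi$ is the same for all $\gamma\ge2$, so we may use the construction for $\gamma=2$. If $\kappa<d$ and $\kappa\le b\,h(\gamma)$, then $2^{K(J)}\lesssim Q$. The anchor table then fits in the trainable budget.

For the lower bounds, use Lemma 5 with $K(m)=\kappa m$. Block $i\ge1$ has frequencies $O(2^{\kappa a_i/d_1})$, and $\kappa\alpha\le d_1$. Its summand in (6) therefore has bounded $C^\alpha$ norm. The first summand has $C^\alpha$ norm $2^{-a_0}\operatorname{poly}(1+a_0)=O(1)$. By (7), the outputs have $C^\beta$ norm $O(1)$, which is at most 1 after scaling. The packing and Fano arguments now apply unchanged. ∎

### D.3 Proof of Theorem 3

**Upper bound.** Use $\gamma=2$, $K=\infty$ and $Q=1$. Since $d\ge2$,
$$\Phi(\ell)=\min_{0\le\omega\le\ell}\Big[\frac{2\ell-\omega}d+\frac\omega2\Big]=\frac{2\ell}d .$$
Theorems 1(a) and 2(a) give the two rates.

**Lower bound.** Fix a large $k$. Choose $u_1,\dots,u_k\in\mathcal U$ whose parallelepiped has at least half the supremal volume. Replacing one vector cannot more than double this volume. Hence each $u_i$ has distance at least $\operatorname{width}_k(\mathcal U)/2\ge r:=ck^{-1/d}$ from the span of the others.

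Let $X:\mathbb R^k\to L^2$ have columns $u_i$, and let $\Gamma=X^*X$. Then $(\Gamma^{-1})_{ii}\le r^{-2}$, so at least $k/2$ eigenvalues of $\Gamma^{-1}$ are at most $2r^{-2}$. Let $\Pi$ project onto the corresponding eigenvectors, and put
$$H=\frac r{\sqrt2}\,\Pi\,\Gamma^{-1}X^* .$$
Then $HH^*=\frac{r^2}2\Pi\Gamma^{-1}\Pi$, so $\|H\|\le1$. Moreover, $Hu_i$ is $r/\sqrt2$ times the $i$-th column of $\Pi$.

For $\zeta\in\{\pm1\}^k$, define
$$G_\zeta(u)=\frac18\sum_j\zeta_j(Hu)_j^2 .$$
These quadratic functionals satisfy Assumption 1 for every $\gamma\ge2$. On the chosen inputs,
$$G_\zeta(u_i)=\frac{r^2}{16}(\Sigma\zeta)_i,\qquad\Sigma_{ij}=\Pi_{ij}^2 .$$
The symmetric nonnegative matrix $\Sigma$ has row sums $\Pi_{ii}\le1$, so $\|\Sigma\|\le1$. Since $\operatorname{tr}\Pi\ge k/2$, convexity gives $\|\Sigma\|_{\rm HS}^2\ge\sum_i\Pi_{ii}^4\ge k/16$.

For independent uniform $\zeta,\zeta'$, the variable $\|\Sigma(\zeta-\zeta')\|^2$ is at most $4k$ and has mean at least $k/8$. By the Hanson–Wright inequality, it falls below $k/16$ with probability at most $2e^{-ck}$. A union bound gives $e^{c'k}$ functionals whose pairwise root mean square distances on $\{u_1,\dots,u_k\}$ are $\asymp k^{-2/d}$.

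By Lemma 1, error $c\,k^{-2/d}$ therefore requires $N\gtrsim k$ up to logarithms. Fano's inequality, with $\rho_u$ uniform on these inputs and $k$ a large multiple of $n^{d/(4+d)}$, gives risk $\gtrsim n^{-4/(4+d)}$. ∎
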